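# Convergence rates for the regularization of state-constrained control problems with nonlocal radiation conditions on nonsmooth interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Moreau–Yosida regularization of a state-constrained control problem for conductive-radiative heat transfer in a solid with a gas-filled cavity, in dimension $N\in\{2,3\}$. Meyer and Yousept proved convergence, without a rate, under an eigenvalue restriction, a Slater condition and a second-order condition. At a KKT point satisfying only the second-order condition, we show that the constraint violation, the error in the optimal value and the squared errors of control and state are $O((\gamma^{-1}\log^N\gamma)^{1/(N+1)})$, where $\gamma$ is the penalty parameter. We assume piecewise Lipschitz conductivities, a gas that conducts no better than the solid, Lipschitz state bounds that are ordered on the interface, and a Lipschitz cavity that is, for instance, piecewise smooth or convex. The rate does not depend on the singularities of the state at corners and edges. Examples show that the power of $\gamma$ is optimal in this class, that the logarithm is needed for the violation and the value, and that the estimate can fail when the gas conducts better than the solid.

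**Keywords** Nonlinear optimal control · Nonlocal radiation · State constraints · Moreau–Yosida regularization · Corner singularities · Double layer potential

## 1 Introduction

Semiconductor crystals are often grown by sublimation in a gas-filled cavity of a heated graphite crucible. Their quality depends on the temperature gradient in the cavity, while the temperature itself must stay within given limits. At the temperatures involved, the cavity walls exchange heat by radiation.

The following model is due to [16–18]. Let $\Omega_g$ be the gas region, $\Omega_s=\Omega\setminus\overline\Omega_g$ the solid, $\Gamma_r=\partial\Omega_g$ and $\Gamma_0=\partial\Omega$. The problem is to

$$\text{minimize }\ \frac12\int_{\Omega_g}|\nabla y-z|^2dx+\frac\beta2\int_{\Omega_s}u^2dx,\tag{P}$$

where the heat source $u$ and the temperature $y$ satisfy

$$\begin{cases}-\operatorname{div}(\kappa_s\nabla y)=u&\text{in }\Omega_s,\\ -\operatorname{div}(\kappa_g\nabla y)=0&\text{in }\Omega_g,\\ \kappa_s(\partial_\nu y)_s-\kappa_g(\partial_\nu y)_g=\Phi(\sigma|y|^3y)&\text{on }\Gamma_r,\\ \kappa_s\partial_{n}y+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4&\text{on }\Gamma_0,\end{cases}\tag{SL}$$

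$$u_a\le u\le u_b\ \text{ in }\Omega_s,\qquad y_a\le y\le y_b\ \text{ in }\Omega_g,\qquad y\le y_{\max}\ \text{ in }\Omega_s.\tag{1.1}$$

Here $\nu$ and $n$ are the outer normals of $\Omega_g$ and $\Omega$, and $\Phi$ is the nonlocal radiation operator.

Since the multipliers of the state constraints are measures, one replaces these constraints by a quadratic penalty with weight $\gamma$, as proposed by Ito and Kunisch [10]. Meyer and Yousept [17, Theorem 5.2] showed that a local solution of (P) is a strong limit of local solutions of the penalized problems. They assumed an eigenvalue restriction on the linearized equation, a linearized Slater condition and a second-order sufficient condition (SSC), and they gave no rate.

Rates for convex problems go back to Hintermüller and Hinze [8]. The result closest to ours is that of Hintermüller, Schiela and Wollner [9]. If a Slater point exists and the states are bounded in a Hölder space of exponent $\lambda$, then the constraint violation and the squared control error are $O(\gamma^{-\lambda/(\lambda+N)})$. For semilinear equations with local nonlinearities, see [11, 13, 14].

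For (P), estimates of this kind are limited by the corners of the cavity. With the square cavity and the conductivities used in the computations of [17], the corner exponent is $\lambda\approx0.669$, so that $\lambda/(\lambda+2)\approx0.251$. In three dimensions $\lambda$ can be arbitrarily small (Remark 5.1). Our main result, Theorem 5.2, shows that these singularities do not slow the convergence:

*Let the conductivities be piecewise Lipschitz and the state bounds Lipschitz, with $\kappa_g\le\kappa_s$ and $y_b\le y_{\max}$ on $\Gamma_r$. Let the Lipschitz cavity be piecewise $C^{1,\delta}$ or convex. Then every KKT point satisfying (SSC) is approximated by local solutions of the penalized problems, with constraint violation and squared control error of order $\gamma^{-1/(N+1)}(\log\gamma)^{N/(N+1)}$.*

Neither the eigenvalue restriction nor the Slater condition is needed. Three-dimensional cavities with edges, which are excluded in [17], are covered.

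The new ingredient is Theorem 5.1: wherever a state is touched from one side on $\overline\Omega_g$ by a Lipschitz function, it is Lipschitz up to a logarithm. Improved growth at contact points is familiar from obstacle problems, where it follows from Harnack's inequality [2]. That argument needs a one-sided bound in a full neighborhood, whereas ours holds only in the gas. We use instead the classical double layer representation of transmission problems, in which $\kappa_g\le\kappa_s$ produces a term of favorable sign.

Sections 2 and 3 treat the state equation and the optimality conditions. Section 4 introduces the regularization, and Sect. 5 contains the error analysis. Section 6 proves the lower bounds.

### 1.1 General assumptions and notation

We set $Y=H^1(\Omega)\cap C(\overline\Omega)$ and write $\|\cdot\|$ for the norm of $L^2(\Omega_s)$. Controls are extended by zero to $\Omega$. Further, $v_+=\max(v,0)$, $B_t=B_t(0)$, and $s_N$ is the area of the unit sphere. The letters $c,C$ denote positive constants independent of $\gamma$. The following assumption holds throughout.

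**Assumption 1.1**

- $(\mathcal A_1)$ $\Omega,\Omega_g\subset\mathbb R^N$, $N\in\{2,3\}$, are bounded Lipschitz domains with $\overline\Omega_g\subset\Omega$.
- $(\mathcal A_2)$ $z\in L^2(\Omega_g)^N$ and $\beta,\sigma>0$. The conductivity $\kappa$, equal to $\kappa_g$ in $\Omega_g$ and to $\kappa_s$ in $\Omega_s$, is measurable and lies between two positive constants.
- $(\mathcal A_3)$ The emissivity is measurable with $0<\varepsilon_{\min}\le\varepsilon\le1$, and $y_0\in L^\infty(\Gamma_0)$ satisfies $y_0\ge\theta$ for a constant $\theta>0$.
- $(\mathcal A_4)$ $\Phi=(I-K)(I-(1-\varepsilon)K)^{-1}\varepsilon$, where $K$ is an integral operator on $\Gamma_r$ with a symmetric nonnegative kernel and $K1=1$.
- $(\mathcal A_5)$ $y_a,y_b\in C(\overline\Omega_g)$, $y_{\max}\in C(\overline\Omega_s)$, and $u_a,u_b\in L^\infty(\Omega_s)$ with $0\le u_a<u_b$.

The view factor operator of a closed cavity has the properties required of $K$, see [15, 20]. For mutually visible points its kernel is

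$$\frac{[\nu(\xi)\cdot(\xi-x)]\,[\nu(x)\cdot(x-\xi)]}{c_N|x-\xi|^{N+1}},\qquad c_2=2,\quad c_3=\pi,\tag{1.2}$$

and otherwise it is zero.

The rates require more structure. We denote the double layer kernel by

$$P(x,\xi)=\frac{\nu(\xi)\cdot(\xi-x)}{s_N|\xi-x|^N},\qquad \xi\in\Gamma_r.$$

**Assumption 1.2**

- $(\mathcal B_1)$ $\kappa_g$ and $\kappa_s$ are Lipschitz on $\overline\Omega_g$ and $\overline\Omega_s$, respectively.
- $(\mathcal B_2)$ $V:=\sup_{x\notin\Gamma_r}\int_{\Gamma_r}|P(x,\xi)|\,ds_\xi<\infty$.
- $(\mathcal B_3)$ $k:=\kappa_s-\kappa_g\ge0$ on $\Gamma_r$.
- $(\mathcal B_4)$ $y_a,y_b,y_{\max}$ are of class $C^{0,\alpha}$ for some $\alpha\in(0,1]$, and $y_b\le y_{\max}$ on $\Gamma_r$.

Condition $(\mathcal B_2)$ is Král's condition of bounded solid angle variation [12]. It holds for convex cavities, because almost every ray from $x$ meets $\Gamma_r$ at most twice. It also holds if $\Gamma_r$ is covered by finitely many $C^{1,\delta}$ graphs. Indeed, if $\xi$ lies on such a graph and $x'$ is the vertical projection of $x$ onto it, then

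$$|\nu(\xi)\cdot(\xi-x)|\le C|\xi-x'|^{1+\delta}+|x-x'|,\qquad |\xi-x|\ge c\,(|\xi-x'|+|x-x'|).$$

Thus Lipschitz polyhedra, cylinders and the piecewise smooth planar cavities of [17] are admitted.

Finally, we put

$$\omega_\alpha(t)=\begin{cases}t^\alpha,&\alpha<1,\\ t\log(1/t),&\alpha=1,\end{cases}\qquad \eta_\alpha(\gamma)=\begin{cases}\gamma^{-\alpha/(\alpha+N)},&\alpha<1,\\ (\gamma^{-1}\log^N\gamma)^{1/(N+1)},&\alpha=1.\end{cases}$$

## 2 Optimal control problem

The results of this section are essentially known. For existence and boundedness of states see [15, 16]. Druet et al. [5] solved the linearized radiation equation of an induction heating model without an eigenvalue restriction. We give proofs adapted to Assumption 1.1.

**Definition 2.1** A function $y\in Y$ solves (SL) if, for all $\varphi\in H^1(\Omega)$,

$$\int_\Omega\kappa\nabla y\cdot\nabla\varphi+\int_{\Gamma_r}\Phi(\sigma|y|^3y)\varphi+\int_{\Gamma_0}\varepsilon\sigma(|y|^3y-y_0^4)\varphi=\int_{\Omega_s}u\varphi.$$

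By $(\mathcal A_4)$ we have $\Phi1=0$ and $\Phi=\varepsilon-H$, where $H=\sum_{j\ge0}\varepsilon K((1-\varepsilon)K)^j\varepsilon$. The operator $H$ has a symmetric nonnegative kernel and $H1=\varepsilon\le1$. Hence $\Phi$ is bounded on $L^2(\Gamma_r)$ and on $L^\infty(\Gamma_r)$, and

$$\int_{\Gamma_r}(\Phi v)\varphi=\frac12\iint H(x,\xi)\,(v(x)-v(\xi))\,(\varphi(x)-\varphi(\xi))\,ds_x\,ds_\xi.\tag{2.1}$$

We use the following standard estimates for functions $v\in H^1(\Omega)$ satisfying

$$\int_\Omega\kappa\nabla v\cdot\nabla\varphi=\int_\Omega F\varphi+\int_{\Gamma_r\cup\Gamma_0}g\varphi\qquad\forall\varphi\in H^1(\Omega).\tag{2.2}$$

**Lemma 2.1** *There are $\alpha_0\in(0,1)$ and $R,C>0$ such that (2.2) implies*

$$\|v\|_{C^{0,\alpha_0}(\overline\Omega)}\le C(\|v\|_{L^2}+\|F\|_{L^2}+\|g\|_{L^\infty}).\tag{2.3}$$

*If $|F|,|g|\le\Lambda$, $x_0\in\overline\Omega$ and $0<t\le R$, then*

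$$v(x_0)\le C\big(t^{-N/2}\|v_+\|_{L^2(\Omega\cap B_t(x_0))}+\Lambda t\big).\tag{2.4}$$

*If in addition $B_t(x_0)\subset\Omega$ and $0<r\le t/2$, then*

$$\operatorname{osc}_{B_r(x_0)}v\le C\Big(\frac rt\Big)^{\alpha_0}\Big(\frac1{|B_t|}\int_{B_t(x_0)}|v|+\Lambda t\Big).\tag{2.5}$$

*Proof* The trace maps $W^{1,1}(\Omega)$ boundedly into $L^1(\Gamma_r\cup\Gamma_0)$. Therefore

$$\int_{\Gamma_r\cup\Gamma_0} g\varphi=\int_\Omega(F_0\varphi+\mathbf F\cdot\nabla\varphi)\quad\forall\varphi\in W^{1,1}(\Omega),\qquad |F_0|,|\mathbf F|\le C\|g\|_{L^\infty}.\tag{2.6}$$

Now (2.3) is [19, Proposition 3.6]. Estimates (2.4) and (2.5) are the rescaled local boundedness and Hölder estimates of De Giorgi and Moser, see [6, Theorems 8.17, 8.22] and, for the $L^1$ form, [7, Chap. 4]. Near $\Gamma_0$ they are applied after the reflection of [19, Sect. 3.1]. □

For bounded functions $a\ge0$ on $\Gamma_r$ and $b\ge c>0$ on $\Gamma_0$, define $L_{a,b}:H^1(\Omega)\to H^1(\Omega)^*$ by

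$$\langle L_{a,b}w,\varphi\rangle=\int_\Omega\kappa\nabla w\cdot\nabla\varphi+\int_{\Gamma_r}\Phi(aw)\varphi+\int_{\Gamma_0}bw\varphi.$$

A classical truncation argument gives a comparison principle.

**Lemma 2.2** *If $\langle L_{a,b}w,\varphi\rangle\le0$ for all $\varphi\ge0$, then $w\le0$.*

*Proof* Take $\varphi=\min(w_+,\tau)$ with $\tau>0$. If $\varphi(x)>\varphi(\xi)$, then $w(x)>0$ and $w(\xi)<\tau$. For such pairs,

$$\big((aw)(x)-(aw)(\xi)\big)\big(\varphi(x)-\varphi(\xi)\big)\ge-\|a\|_{L^\infty}\tau^2\,\mathbf 1_{\{0<w(\xi)<\tau\}}.$$

By (2.1) and Friedrichs' inequality,

$$\tau^2|\{w\ge\tau\}|\le\|\varphi\|_{H^1}^2\le C\tau^2\int_{\Gamma_r}\mathbf 1_{\{0<w<\tau\}}\,ds.$$

Divide by $\tau^2$ and let $\tau\to0$. □

**Theorem 2.1** *Let $0\le u\in L^2(\Omega_s)$.*

(i) *(SL) has a unique solution $y=\mathcal G(u)$, and $\theta\le y\le\|y_0\|_{L^\infty}+C\|u\|$. If $0\le u_n\rightharpoonup u$, then $\mathcal G(u_n)\to y$ in $Y$.*

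(ii) *The operator $L_y:=L_{4\sigma y^3,\,4\varepsilon\sigma y^3}$ is an isomorphism, and $L_y^{-1}$ and $(L_y^*)^{-1}$ map $L^2(\Omega)$ compactly into $Y$. The map $\mathcal G$ has a $Y$-valued $C^2$ extension to an $L^2$-neighborhood of $u$, with $\mathcal G'(u)h=L_y^{-1}h$.*

(iii) *If $h\ge0$ and $h\ne0$, then $\mathcal G'(u)h>0$ everywhere in $\Omega$.*

*Proof* Let $y$ be a solution. Apply Lemma 2.2 to $\theta-y$, with $a$ and $b$ the difference quotients of $\sigma|t|^3t$ and $\varepsilon\sigma|t|^3t$. This gives $y\ge\theta$. The same argument for the difference of two solutions gives uniqueness.

Next, test with $(y-l)_+$ for $l\ge\|y_0\|_{L^\infty}$. The interface term is nonnegative by (2.1), so $\|(y-l)_+\|_{H^1}^2\le C\int u\,(y-l)_+$. Stampacchia's truncation lemma yields the upper bound.

Let $\mathcal T(F,g)$ be the solution of (2.2) with $\int_\Omega v\varphi$ added on the left. By (2.3) and compact embeddings, $\mathcal T:L^2\times L^\infty\to Y$ is compact. Equation (SL) reads

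$$\Psi(y,u):=y-\mathcal T(y+u,-q(y))=0,$$

where $q(y)$ collects the two radiation terms and $\Psi$ is of class $C^2$. For $y\ge\theta$, the derivative $\partial_y\Psi$ is a compact perturbation of the identity and is injective by Lemma 2.2. Hence it is invertible.

Replace $(u,y_0^4)$ by $(\tau u,\ \theta^4+\tau(y_0^4-\theta^4))$. The set of $\tau\in[0,1]$ for which a solution exists contains $0$. It is open by the implicit function theorem and closed by the a priori bounds and compactness. This proves existence. Compactness and uniqueness give the convergence in (i), and the implicit function theorem gives the differentiability.

The operator $L_y$ is an injective compact perturbation of a coercive operator, so $L_y$ and $L_y^*$ are isomorphisms. Rewriting their equations by means of $\mathcal T$ and using the Fredholm alternative in $Y$ completes (ii).

In (iii), $w=\mathcal G'(u)h$ is nonzero, and it is nonnegative by Lemma 2.2. With $a=4\sigma y^3$ we have $\Phi(aw)\le aw$, so

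$$\int_\Omega\kappa\nabla w\cdot\nabla\varphi+\int_{\Gamma_r}aw\varphi\ge0\qquad\text{for }0\le\varphi\in C_c^\infty(\Omega).$$

Apply (2.6) with $g=a$ on $\Gamma_r$ to the function $w\varphi$. Then $w$ is a supersolution of an operator with bounded lower-order coefficients, and the weak Harnack inequality [6, Theorem 8.18] gives $w>0$. □

Let $f(u)$ be the objective of (P) at $(u,\mathcal G(u))$, and let $\mathcal U=\{u:u_a\le u\le u_b\}$. Let $Z$ be the disjoint union of $\overline\Omega_g$, $\overline\Omega_g$ and $\overline\Omega_s$, and set

$$Q(u)=\big(y_a-\mathcal G(u),\ \mathcal G(u)-y_b,\ \mathcal G(u)-y_{\max}\big)\in C(Z).$$

Then (P) consists in minimizing $f$ over $u\in\mathcal U$ with $Q(u)\le0$. We measure the constraint violation by

$$D_\infty(u)=\|Q(u)_+\|_{C(Z)},\qquad D_2(u)=\|Q(u)_+\|_{L^2(Z)}.$$

## 3 Optimality conditions for (P)

Local solutions are understood in the sense of $L^2(\Omega_s)$. For a fixed $\bar u$ we write $\bar y=\mathcal G(\bar u)$ and $y_h=\mathcal G'(\bar u)h$. The following are the conditions of [17, Sect. 3] in reduced form.

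**Definition 3.1** (i) A feasible $\bar u$ is a *KKT point* if there is a finite measure $\mu\ge0$ on $Z$ with $\langle\mu,Q(\bar u)\rangle=0$ such that $\mathcal L=f+\langle\mu,Q\rangle$ satisfies

$$\mathcal L'(\bar u)(u-\bar u)\ge0\qquad\forall u\in\mathcal U.$$

We write $\mathcal L'(\bar u)h=\int_{\Omega_s}(p+\beta\bar u)h$, where $p\in L^2(\Omega_s)$ is the adjoint state in the solid.

(ii) The *critical cone* $\mathcal C_{\bar u}$ consists of those $h\in L^2(\Omega_s)$ for which

- $h\ge0$ where $\bar u=u_a$, $\ h\le0$ where $\bar u=u_b$, and $h=0$ where $p+\beta\bar u\ne0$;
- $Q'(\bar u)h\le0$ where $Q(\bar u)=0$, and $\langle\mu,Q'(\bar u)h\rangle=0$.

(iii) The KKT point satisfies (SSC) if $\mathcal L''(\bar u)h^2>0$ for all $h\in\mathcal C_{\bar u}\setminus\{0\}$.

The *linearized Slater condition* asks for $u_0$ with $u_a+c\le u_0\le u_b-c$ and $Q(\bar u)+Q'(\bar u)(u_0-\bar u)<0$ on $Z$. We do not assume it. Instead we extend quadratic growth to infeasible controls. This exact penalty form of second-order sufficiency is well known in abstract optimization [1], and the proof follows the scheme of [3].

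**Theorem 3.1** *Let $\bar u$ be a KKT point satisfying (SSC), and let $M=\mu(Z)+1$. There are $\delta,r>0$ such that*

$$f(u)+MD_\infty(u)\ge f(\bar u)+\delta\|u-\bar u\|^2\tag{3.1}$$

*for all $u$ in $\mathcal U^r:=\{u\in\mathcal U:\|u-\bar u\|\le r\}$.*

*Proof* Otherwise there are $u_n=\bar u+\rho_nh_n\in\mathcal U$ with $0<\rho_n\to0$, $\|h_n\|=1$, $h_n\rightharpoonup h$ and

$$f(u_n)+MD_\infty(u_n)\le f(\bar u)+o(\rho_n^2).$$

Put $\Delta_n=MD_\infty(u_n)-\langle\mu,Q(u_n)\rangle\ge D_\infty(u_n)$. Taylor's formula gives

$$\rho_n\mathcal L'(\bar u)h_n+\Delta_n+\tfrac12\rho_n^2\mathcal L''(\bar u)h_n^2\le o(\rho_n^2).$$

The first two terms are nonnegative. Hence $\mathcal L'(\bar u)h=0$, $\Delta_n=O(\rho_n^2)$ and $\limsup\mathcal L''(\bar u)h_n^2\le0$.

The sign conditions on $h_n$ and the pointwise inequality $(p+\beta\bar u)h_n\ge0$ pass to the weak limit, so $(p+\beta\bar u)h=0$. Moreover, $D_\infty(u_n)$ and $\langle\mu,Q(u_n)\rangle$ are $O(\rho_n^2)$. Dividing by $\rho_n$ gives the remaining conditions for $h\in\mathcal C_{\bar u}$.

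The expression $\mathcal L''(\bar u)h^2-\beta\|h\|^2$ is a continuous quadratic form in $y_h\in Y$, and $h\mapsto y_h$ is compact. Therefore

$$\mathcal L''(\bar u)h^2+\beta(1-\|h\|^2)\le0.$$

Since $\|h\|\le1$, (SSC) forces $h=0$. This gives the contradiction $\beta\le0$. □

## 4 Moreau–Yosida type regularization

For $\gamma>0$ the regularized problem is

$$\min_{u\in\mathcal U}\ f_\gamma(u):=f(u)+\frac\gamma2D_2(u)^2.\tag{$\mathrm P_\gamma$}$$

In [17] each of the three constraints has its own weight. The proofs of Sect. 5 cover that case, with $\gamma$ the smallest weight. By Theorem 2.1(i), $f_\gamma$ attains its minimum on every nonempty closed convex subset of $\mathcal U$.

**Theorem 4.1** *Let $u_\gamma$ be a local solution of $(\mathrm P_\gamma)$ with state $y_\gamma$. There is a unique $p_\gamma\in H^1(\Omega)$ such that, for all $\varphi\in H^1(\Omega)$,*

$$\begin{aligned}\langle L_{y_\gamma}\varphi,p_\gamma\rangle={}&\int_{\Omega_g}(\nabla y_\gamma-z)\cdot\nabla\varphi+\gamma\int_{\Omega_g}\big((y_\gamma-y_b)_+-(y_a-y_\gamma)_+\big)\varphi\\&+\gamma\int_{\Omega_s}(y_\gamma-y_{\max})_+\varphi.\end{aligned}$$

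*Moreover, $u_\gamma$ is the pointwise projection of $-p_\gamma/\beta$ onto $[u_a,u_b]$.*

*Proof* Theorem 2.1(ii) provides $p_\gamma$. The choice $\varphi=\mathcal G'(u_\gamma)h$ gives $f_\gamma'(u_\gamma)h=\int_{\Omega_s}(p_\gamma+\beta u_\gamma)h$. The variational inequality on $\mathcal U$ is then equivalent to the projection formula. □

## 5 Convergence analysis

In view of (3.1), we need to bound $D_\infty$ by the penalized quantity $D_2$. For this we study a state near a point where its violation is largest.

Since $\Omega_g$ is Lipschitz, $\Gamma_r\cap B_t(x)$ has surface measure at most $Ct^{N-1}$. After decreasing $R$, with $R\le1/3$, we can also find $c_0>0$ such that every $x_0\in\overline\Omega_g$ has a unit vector $e$ with

$$B_{c_0t}(x_0+te)\subset\Omega_g\quad(0<t\le R),\qquad -\nu\cdot e\ge c_0\ \text{ a.e. on }\Gamma_r\cap B_R(x_0).\tag{5.1}$$

Near $\Gamma_r$, one takes the vertical direction of a Lipschitz chart. Decreasing $R$ again, we fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on the $3R$-neighborhood of $\Omega_g$. Let $U$ be the $2R$-neighborhood of $\Omega_g$, and let $E_x$ be the fundamental solution of $-\Delta$ with pole $x$.

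**Lemma 5.1** *Assume $(\mathcal B_1)$ and $(\mathcal B_2)$. Let $v\in Y$ satisfy (2.2) with $|v|,|F|,|g|\le\Lambda$, and let $v(x_0)=0$ for some $x_0\in\overline\Omega_g$. Then $\int_{\Gamma_r}|P(x_0,\xi)|\,ds\le V$, and for $x\in U\setminus\Gamma_r$,*

$$\kappa(x)v(x)+\int_{\Gamma_r}\big(P(x,\xi)-P(x_0,\xi)\big)k(\xi)v(\xi)\,ds=W(x)-W(x_0).\tag{5.2}$$

*Here, with $\nabla\kappa$ the piecewise gradient,*

$$W(x)=\int_\Omega F\chi E_x+\int_{\Gamma_r}gE_x+\int_\Omega v\nabla\kappa\cdot\nabla(\chi E_x)+\int_\Omega\kappa v\,(2\nabla\chi\cdot\nabla E_x+E_x\Delta\chi).$$

*Moreover, $|W(x)-W(x_0)|\le C\Lambda\,t\log(1/t)$ for $|x-x_0|\le t\le R$.*

*Proof* Split each integral defining $W$ at $|\xi-x_0|=2t$. The inner parts change by at most $C\Lambda t\log(1/t)$. In the outer parts, use

$$|E_x-E_{x_0}|\le Ct|\xi-x_0|^{1-N},\qquad|\nabla E_x-\nabla E_{x_0}|\le Ct|\xi-x_0|^{-N}.$$

This proves the last assertion.

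Test (2.2) with $\chi E_x$, mollified near $x$, and integrate by parts in $\Omega_g$ and $\Omega_s$. Since $\partial_\nu E_x=-P(x,\cdot)$, removing the mollification gives

$$\kappa(x)v(x)+\int_{\Gamma_r}P(x,\xi)\,kv\,ds=W(x).$$

It remains to show that $W(x_0)=\int_{\Gamma_r}P(x_0,\xi)\,kv\,ds$. If $x_0\in\Omega_g$, take $x=x_0$. If $x_0\in\Gamma_r$, let $x\to x_0$. Fatou's lemma gives the bound on $P(x_0,\cdot)$. The integrals over $\Gamma_r\cap B_\rho(x_0)$ are at most $CV\sup_{B_\rho(x_0)}|v|$, uniformly in $x$, and this tends to zero with $\rho$. Outside $B_\rho(x_0)$ the kernels converge uniformly. □

**Theorem 5.1** (Growth at contact points) *Assume $(\mathcal B_1)$–$(\mathcal B_3)$ and let $\alpha\in(0,1]$. Let $v\in Y$ satisfy (2.2) with $|v|,|F|,|g|\le\Lambda$. Suppose that, for some $x_0\in\overline\Omega_g$,*

$$v(x_0)=0,\qquad v(x)\ge-\Lambda|x-x_0|^\alpha\quad\forall x\in\overline\Omega_g.\tag{5.3}$$

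*Then, with $C$ independent of $v$, $\Lambda$ and $x_0$,*

$$\sup_{B_t(x_0)}|v|\le C\Lambda\,\omega_\alpha(t)\qquad(0<t\le R/2).$$

*Proof* We may assume $x_0=0$ and $\Lambda=1$, and we write $\omega=\omega_\alpha$. The measure $dm=|P(0,\xi)|\,ds$ has mass at most $V$. For $0<t\le R$ define

$$A(t)=\frac1{|B_t|}\int_{B_t}|v|,\qquad I(t)=\int_{\Gamma_r}\frac{t\,k|v|}{(t+|\xi|)^N}\,ds,\qquad J(t)=\int_{\Gamma_r}\min\Big(1,\frac t{|\xi|}\Big)|v|\,dm.$$

*Step 1: $I(t)\le C(\omega(t)+J(t))$.* Take $e$ from (5.1). For $\xi\in\Gamma_r$, the distance $|\xi-te|$ is comparable to $t+|\xi|$. We split

$$P(te,\xi)-P(0,\xi)=\frac{-t\,\nu(\xi)\cdot e}{s_N|\xi-te|^N}+P(0,\xi)\Big(\frac{|\xi|^N}{|\xi-te|^N}-1\Big).$$

The last bracket has modulus at most $C\min(1,t/|\xi|)$. Insert $x=te$ in (5.2) and use $v(te)\ge-t^\alpha$. This gives

$$\int_{\Gamma_r}\frac{-t\,\nu\cdot e}{s_N|\xi-te|^N}\,kv\,ds\le C(\omega(t)+J(t)).$$

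The region $|\xi|\ge R$ contributes $O(t)$ both to this integral and to $I(t)$. For $|\xi|<R$, the fraction is positive and comparable to $t(t+|\xi|)^{-N}$, by (5.1). Since $k\ge0$, (5.3) implies $k|v|\le kv+2k|\xi|^\alpha$ on $\Gamma_r$. The claim now follows from

$$\int_{\Gamma_r}\frac{t|\xi|^\alpha}{(t+|\xi|)^N}\,ds\le C\omega(t).$$

*Step 2: $A(t)\le C(\omega(t)+J(t))$.* Solve (5.2) for $v(x)$ and average its modulus over $x\in B_t$. For $|\xi|\ge2t$ we have $|P(x,\xi)-P(0,\xi)|\le Ct|\xi|^{-N}$. For $|\xi|<2t$, the average of $|P(x,\xi)|$ is at most $Ct^{1-N}$, and the term with $P(0,\xi)$ contributes at most $CJ(t)$. Thus $A(t)\le C(\omega(t)+I(t)+J(t))$, and Step 1 applies.

*Step 3: iteration.* The measure $m$ need not be small, but it can be large on only a bounded number of scales. For $j\ge0$ put

$$t_j=2^{-j}R,\qquad G_j=1+\frac{A(t_j)}{t_j},\qquad m_j=m(\{t_{j+2}\le|\xi|<t_{j+1}\}).$$

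By (2.5) and $v(0)=0$,

$$\sup_{B_{t_{i+1}}}|v|\le C\,2^{-\alpha_0(i-j)}\,t_jG_j\qquad(i\ge j).\tag{5.4}$$

To estimate $J(t_j)$, use (5.4) on the annuli with index $i\ge j$. On those with $i<j$, use $|v|\le Ct_iG_i$ and $t_j/|\xi|\le4t_j/t_i$. The region $|\xi|\ge t_1$ contributes $O(t_j)$. Hence

$$\frac{J(t_j)}{t_j}\le C\Big(1+\sum_{i<j}m_iG_i+a_jG_j\Big),\qquad a_j:=\sum_{i\ge j}2^{-\alpha_0(i-j)}m_i.$$

With Step 2 we obtain a constant $C_1$ such that

$$G_j\le C_1\Big(\frac{\omega(t_j)}{t_j}+\sum_{i<j}m_iG_i+a_jG_j\Big).$$

Call $j$ exceptional if $C_1a_j>1/2$. Since $\sum_ja_j\le V/(1-2^{-\alpha_0})$, the number of exceptional indices is bounded independently of $x_0$. For the other indices, the last term can be absorbed on the left. For exceptional $j\ge1$ we use the trivial bound $G_j\le2^{N+1}G_{j-1}$. Finally, $G_0\le C$. In all cases,

$$G_j\le C\frac{\omega(t_j)}{t_j}+\sum_{i<j}b_iG_i,\qquad b_i:=2C_1m_i+2^{N+1}\mathbf 1_{\{i+1\text{ exceptional}\}}.$$

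Here $\sum_ib_i\le C$, and $\omega(t_j)/t_j$ increases with $j$. The discrete Gronwall inequality gives $G_j\le C\omega(t_j)/t_j$. Now (5.4) with $i=j$ proves the theorem. □

**Lemma 5.2** *Under Assumption 1.2,*

$$D_\infty(u)\le C\big(\omega_\alpha(t)+t^{-N/2}D_2(u)\big)\qquad\forall u\in\mathcal U,\quad 0<t\le R/2.\tag{5.5}$$

*Proof* By Theorem 2.1, the states $y=\mathcal G(u)$, $u\in\mathcal U$, are uniformly bounded and satisfy (2.2) with uniformly bounded $F$ and $g$. Let $L$ be a Hölder constant of the three bounds. Suppose that $D_\infty(u)>0$ is attained at $x_0$.

If it is attained by the constraint $y\le y_b$, then $v=y(x_0)-y$ satisfies

$$v\ge y_b(x_0)-y_b\ge-L|\cdot-x_0|^\alpha\quad\text{on }\overline\Omega_g.$$

Theorem 5.1 gives $y-y_b\ge D_\infty(u)-C\omega_\alpha(t)$ on $\Omega_g\cap B_t(x_0)$. This set has measure at least $ct^N$, which yields (5.5). For the constraint $y\ge y_a$, use $v=y-y(x_0)$.

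If it is attained by $y\le y_{\max}$, put $l=y_{\max}(x_0)+2Lt^\alpha$. Then $y_{\max}\le l$ on $\Omega_s\cap B_t(x_0)$. For $x\in\Omega_g\cap B_t(x_0)$, the segment from $x_0$ to $x$ contains a point $\xi\in\Gamma_r$, so

$$y_b(x)\le y_b(\xi)+Lt^\alpha\le y_{\max}(\xi)+Lt^\alpha\le l.$$

Hence $\|(y-l)_+\|_{L^2(\Omega\cap B_t(x_0))}\le D_2(u)$, and (2.4) with $v=y-l$ gives (5.5). □

We can now prove the main result. As in [4, 17], we localize $(\mathrm P_\gamma)$ to the set $\mathcal U^r$.

**Theorem 5.2** *Let Assumption 1.1 hold.*

(i) *Let $\bar u$ be a strict local solution of (P). Choose $r>0$ such that $\bar u$ is the only minimizer of $f$ among the feasible controls in $\mathcal U^r$. Let $u_\gamma$ be any minimizer of $f_\gamma$ on $\mathcal U^r$, with state $y_\gamma$. Then $u_\gamma\to\bar u$ in $L^2(\Omega_s)$ and $y_\gamma\to\bar y$ in $Y$. For large $\gamma$, $u_\gamma$ is a local solution of $(\mathrm P_\gamma)$ and satisfies the conditions of Theorem 4.1.*

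(ii) *Let Assumption 1.2 hold as well, and let $\bar u$ be a KKT point satisfying (SSC). Then (i) applies with $r$ from Theorem 3.1, and for large $\gamma$,*

$$\|u_\gamma-\bar u\|+\|y_\gamma-\bar y\|_Y\le C\,\eta_\alpha(\gamma)^{1/2},\tag{5.6}$$

$$D_\infty(u_\gamma)\le C\,\eta_\alpha(\gamma),\qquad0\le f(\bar u)-f_\gamma(u_\gamma)\le C\,\eta_\alpha(\gamma).\tag{5.7}$$

*Proof* (i) This is the standard penalty argument. Comparison with $\bar u$ gives

$$f(u_\gamma)+\frac\gamma2D_2(u_\gamma)^2\le f_\gamma(u_\gamma)\le f(\bar u).\tag{5.8}$$

Let $u_\gamma\rightharpoonup\tilde u\in\mathcal U^r$ along a sequence $\gamma\to\infty$. The states converge in $Y$ by Theorem 2.1, so $D_2(\tilde u)=0$ and

$$f(\tilde u)\le\liminf f(u_\gamma)\le\limsup f(u_\gamma)\le f(\bar u).$$

Hence $\tilde u=\bar u$ and $\|u_\gamma\|\to\|\bar u\|$, which gives strong convergence. For large $\gamma$ we have $\|u_\gamma-\bar u\|<r$, so $u_\gamma$ is a local solution of $(\mathrm P_\gamma)$.

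(ii) Strictness follows from (3.1). By (3.1), (5.8), (5.5) and Young's inequality,

$$\delta\|u_\gamma-\bar u\|^2+\frac\gamma2D_2(u_\gamma)^2\le MD_\infty(u_\gamma)\le C\omega_\alpha(t)+\frac C{\gamma t^N}+\frac\gamma4D_2(u_\gamma)^2.$$

Choose $t=\gamma^{-1/(\alpha+N)}$ if $\alpha<1$, and $t=(\gamma\log\gamma)^{-1/(N+1)}$ if $\alpha=1$. Then $\omega_\alpha(t)$ and $(\gamma t^N)^{-1}$ are both $O(\eta_\alpha(\gamma))$.

Absorbing the last term bounds $\|u_\gamma-\bar u\|^2$ and $\gamma D_2(u_\gamma)^2$ by $C\eta_\alpha(\gamma)$. The second inequality of the display then bounds $D_\infty(u_\gamma)$. Finally, $\mathcal G$ is Lipschitz near $\bar u$, and

$$0\le f(\bar u)-f_\gamma(u_\gamma)\le f(\bar u)-f(u_\gamma)\le MD_\infty(u_\gamma).\tag{5.9}$$

□

*Remark 5.1* Without Assumption 1.2, but with $C^{0,\alpha}$ bounds, estimate (2.3) gives (5.5)–(5.7) with $\min(\alpha,\alpha_0)$ in place of $\alpha$. This is the rate of [9], and it is limited by the corner exponents.

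At a right-angled corner of the gas region, with the polar angle $\vartheta$ measured from the bisector, $r^\lambda\sin\lambda\vartheta$ extends to a homogeneous solution whenever

$$\kappa_g\cot(\lambda\pi/4)+\kappa_s\cot(3\lambda\pi/4)=0.$$

The values $\kappa_g=0.08$ and $\kappa_s=24$ of [17] give $\lambda\approx0.669$. In this setting Theorem 5.2 raises the exponent in (5.7) from at most $0.251$ to $1/3$, up to the logarithm.

For $N=3$, consider the tip of a solid cone of small aperture $\tau$, with $\kappa_s\tau^2\ge\kappa_g$. A logarithmic cutoff in the weighted Rayleigh quotient on the sphere gives an exponent $\lambda\le C/\log(1/\tau)$. The exponent in (5.7) for Lipschitz bounds remains $1/4$.

## 6 Analytical verification

We now show that the estimates are attained. In both examples $\varepsilon=1$ and $K$ has the kernel (1.2), so that $\Phi=I-K$. The controls $u_\gamma$ are those of Theorem 5.2(i), with $r$ from Theorem 3.1. Both examples satisfy the linearized Slater condition, so assuming it would not improve the rates.

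The first example has constant state bounds. It shows that the logarithm in (5.7) and condition $(\mathcal B_3)$ cannot be dropped.

**Theorem 6.1** *Let $\Omega_g=(0,1)^N$, $\Omega=B_3$, $\kappa_s=1$ and $\kappa_g=1+\zeta$. For every sufficiently small $\zeta\ge0$ there are data with constant bounds $y_a<y_b=y_{\max}$, and a KKT point satisfying (SSC) and the linearized Slater condition, such that for all large $\gamma$*

$$MD_\infty(u_\gamma)\ge f(\bar u)-f_\gamma(u_\gamma)\ge\begin{cases}c\,\eta_1(\gamma),&\zeta=0,\\ c\,\gamma^{-\lambda/(\lambda+N)},&\zeta>0,\end{cases}$$

*where $\lambda=\lambda(\zeta)\in(0,1)$.*

*Proof* *Step 1: the state.* Let $\ell(x)=x_1+\dots+x_N$. For small $s>0$ and large $T$, put $\sigma=sT^{-3}$ and $\bar u=s(1+|x|^2)$. In Steps 1 and 2, constants do not depend on $s,\zeta,T$. We seek $w\in\ell+H_0^1(\Omega)$ such that, for all $\varphi\in H_0^1(\Omega)$,

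$$\int_\Omega\kappa\nabla w\cdot\nabla\varphi=\int_{\Omega_s}\bar u\varphi+s\int_{\Gamma_r}\varrho\varphi,\qquad\varrho=(K-I)\frac{(T+w)^4-T^4}{T^3}.$$

The map $w\mapsto\varrho$ is bounded and Lipschitz on the unit ball around $\ell$ in $C(\overline\Omega)$, uniformly in $T\ge1$. The difference $w-\ell$ solves a Dirichlet problem with sources $\bar u$ and $s\varrho-\zeta\partial_\nu\ell$. For small $s$ and $\zeta$, the contraction principle therefore gives a solution with $\|w-\ell\|_{L^\infty}\le C(s+\zeta)$. Boundary regularity gives $|\partial_nw|\le C$ on $\Gamma_0$.

Set $\bar y=T+w$ and $y_0^4=\bar y^4+\sigma^{-1}\partial_nw$. For $T\ge C/s$ this defines $y_0\ge\theta:=T/2$, and $\bar y=\mathcal G(\bar u)$. Moreover, $\varrho=4(K\ell-\ell)+O(s+\zeta)$.

Let $\Gamma'$ be the union of the faces containing $0$. On $\Gamma'$ we have $K\ell\ge c$, because $\ell\ge0$ on $\Gamma_r$, while on the opposite face $\ell\ge1$ and (1.2) is bounded below. Hence $\varrho\ge c$ on $\Gamma_r\cap B_{r_0}$ for some fixed $r_0<1$.

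*Step 2: growth at the vertex.* Apply Lemma 5.1 to $v=w-w(0)$, with $x_0=0$ and $k=-\zeta$. With $\ell$ in place of $v$, the last integral in $W(x)$ equals $\ell(x)$ by Green's formula. Thus, for $x\in\Omega_g$,

$$W(x)-W(0)=\ell(x)+s\int_{\Gamma_r}(E_x-E_0)\varrho\,ds_\xi+O((s+\zeta)|x|).$$

Taylor expansion of the kernel for $|\xi|>2|x|$ gives

$$\int_{\Gamma_r}(E_x-E_0)\varrho\,ds_\xi=\int_{\Gamma_r\setminus B_{2|x|}}\frac{x\cdot\xi}{s_N|\xi|^N}\,\varrho\,ds_\xi+O(|x|)\ge c|x|\log_+\frac{r_0}{2|x|}-C|x|,$$

because all coordinates of $x$ and $\xi$ are nonnegative.

On $\Gamma'$ we have $P(0,\cdot)=0$, and $\int_{\Gamma_r\setminus\Gamma'}|P(x,\xi)-P(0,\xi)|\,ds_\xi\le C|x|$. Since $\ell(x)\ge|x|$, identity (5.2) gives, for small $s$ and $\zeta$,

$$(1+\zeta)v(x)\ge\frac{|x|}2+cs|x|\log_+\frac{r_0}{2|x|}+\zeta\int_{\Gamma'}P(x,\xi)v(\xi)\,ds_\xi.\tag{6.1}$$

By convexity, $P(x,\cdot)$ is a probability density on $\Gamma_r$. Taking the infimum in (6.1) therefore shows that $v\ge0$ on $\overline\Omega_g$, and then that $v\ge|x|/4$.

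If $\zeta>0$, put $G(t)=\min\{v(x)/t:x\in\overline\Omega_g,\ |x|=t\}$ for $0<t<1$. On the face $\xi_i=0$ we have $P(x,\xi)\ge cx_i|\xi|^{-N}$ for $|\xi|\ge|x|$. So (6.1) implies

$$G(t)\ge\frac14+c\zeta\int_t^1G(\tau)\,\frac{d\tau}\tau,\qquad\text{hence}\qquad G(t)\ge\frac14t^{-c\zeta}.$$

Thus $v\ge|x|^\lambda/4$ on $\overline\Omega_g$, with $\lambda=1-c\zeta$.

*Step 3: the control problem.* Fix $s,\zeta,T$. Put $y_a=\bar y(0)$, $y_b=y_{\max}=\max\bar y+1$ and $z=\nabla\bar y$. Let $\mu$ be the unit mass at $0$ for the lower constraint. Then $\int ph=-y_h(0)$, so $p<0$ a.e. by Theorem 2.1(iii).

The choice $h=-\Delta\varphi$ with $\varphi\in C_c^\infty(\Omega_s)$ gives $y_h=\varphi$, so $p$ is harmonic in $\Omega_s$. Since $\Delta\bar u>0$, the quotient $-p/\bar u$ is not constant. We can therefore choose $\beta>0$ such that both sets $A_\pm=\{\pm(p+\beta\bar u)>0\}$ have positive measure. They cover $\Omega_s$ up to a null set, because $\Delta(p+\beta\bar u)>0$.

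Put $u_a=\bar u-\frac s2\mathbf 1_{A_-}$ and $u_b=u_a+\frac s2$. Then $\bar u$ is a KKT point with $\mathcal C_{\bar u}=\{0\}$, so (SSC) holds. By Theorem 2.1(iii), $u_0=\bar u+\tau\mathbf 1_{A_+}-\tau^2\mathbf 1_{A_-}$ is a linearized Slater point for small $\tau>0$.

*Step 4: the lower bound.* Comparing $u_\gamma$ with $\bar u-\tau\mathbf 1_{A_-}$ for small $\tau>0$ gives

$$f_\gamma(u_\gamma)\le f(\bar u)-c\tau+C\gamma\tau^2\,|\{x\in\Omega_g:v(x)<C\tau\}|.$$

By Step 2, the last measure is at most $C(\tau/\log(1/\tau))^N$ if $\zeta=0$, and at most $C\tau^{N/\lambda}$ if $\zeta>0$. Take $\tau$ to be a small fixed multiple of $\eta_1(\gamma)$ or of $\gamma^{-\lambda/(\lambda+N)}$, respectively, and use (5.9). □

The second example shows that the square root in (5.6) cannot be avoided.

**Theorem 6.2** *Let $\Omega_g=B_1$, $\Omega=B_2$ and $\alpha\in(0,1]$, and let $0<\kappa_g\le\kappa_s$ be constants. There are data satisfying Assumption 1.2, a KKT point satisfying (SSC) and the linearized Slater condition, and a sequence $\gamma\to\infty$ along which each of*

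$$\|u_\gamma-\bar u\|^2,\qquad\|y_\gamma-\bar y\|_Y^2,\qquad D_\infty(u_\gamma),\qquad f(\bar u)-f_\gamma(u_\gamma)$$

*is at least $c\,\gamma^{-\alpha/(\alpha+N)}$.*

*Proof* *Step 1: the KKT point.* Take $\sigma=\beta=1$ and $y_0=2$, so that all states are at least $2$. For small $m>0$, let $\bar u$ minimize

$$\tfrac12\|u\|^2-m\,\mathcal G(u)(0)\quad\text{over }u\ge0.\tag{6.2}$$

By Theorem 2.1(i), a minimizer exists and $\|\bar u\|\le Cm$. Define $p$ by $\int ph=-m\,y_h(0)$. Then $p<0$ a.e., so $\bar u=-p$.

As before, $p$ is harmonic in $\Omega_s$, so $\bar u$ is continuous and positive there. By the mean value property, $y_h(0)=\int y_h\phi$ for a radial $\phi\in C_c^\infty(B_1)$. Hence $p$ is the restriction of $-m(L_{\bar y}^*)^{-1}\phi\in Y$ and is bounded.

Put $u_a=0$, $u_b=\|\bar u\|_{L^\infty}+1$, $z=\nabla\bar y$ and $y_b=y_{\max}=\max\bar y+1$. Let $\mu$ be the mass $m$ at $0$ for the lower constraint. For any $y_a\le\bar y$ with $y_a(0)=\bar y(0)$, we have $\mathcal L'(\bar u)=0$ and $\mathcal L''(\bar u)h^2\ge(1-Cm)\|h\|^2$. So (SSC) holds for small $m$, and $\bar u+\tau$ is a linearized Slater point for small $\tau>0$.

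*Step 2: two directions.* Every affine function $\ell$ on $\Omega_g$ is the restriction of some $y_h$. Indeed, $K$ commutes with rotations and is therefore bounded on $H^{1/2}(\Gamma_r)$. The trace theorem provides $w\in H^2(\Omega_s)$, vanishing near $\Gamma_0$, with

$$w=\ell,\qquad\kappa_s\partial_\nu w=\kappa_g\partial_\nu\ell+\Phi(4\bar y^3\ell)\quad\text{on }\Gamma_r,$$

and we take $h=-\kappa_s\Delta w$.

By density, there are $h_0,h_1\in C_c(\Omega_s)$ with $y_{h_0}(0)=1$, $y_{h_1}(0)=0$ and $\nabla y_{h_1}(0)=e_1$. Choose $r_1<1/2$ such that $y_{h_1}(x)\ge|x|/4$ on $\mathcal K=\{x\in B_{r_1}:|x|\le2x_1\}$.

*Step 3: the bound $y_a$.* Let $d_1=r_1/4$ and $d_{n+1}=d_n^{2/\alpha}$. Put

$$S_n=\overline B_{d_n/2}(d_ne_1),\qquad\psi=\operatorname{dist}\Big(\cdot,\bigcup_nS_n\Big)^\alpha,\qquad y_a=1+\chi_1(\bar y-1-\psi),$$

where $\chi_1\in C_c^\infty(B_1)$, $0\le\chi_1\le1$ and $\chi_1=1$ on $B_{1/2}$. Then $y_a\in C^{0,\alpha}(\overline\Omega_g)$ and $\bar y-y_a\ge\psi$, with equality on $B_{1/2}$. Note that $\psi(0)=0$.

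For large $n$, write $d=d_n$, $\rho=d_{n+1}$ and $\eta=d^2=\rho^\alpha$, and take $\gamma=\eta^{-1}\rho^{-N}$. Then $\eta=\gamma^{-\alpha/(\alpha+N)}$.

*Step 4: the value.* Let $A_0=16(\|y_{h_0}\|_{L^\infty}+1)$ and $u=\bar u+\tau(A_0d\,h_1-\eta h_0)$, with $\tau>0$ small and independent of $n$. For large $n$ we have $u\in\mathcal U^r$. Since $f'(\bar u)h=m\,y_h(0)$, Taylor's formula gives

$$f(u)\le f(\bar u)-m\tau\eta+C\tau^2\eta,\qquad y_a-\mathcal G(u)\le-\psi+\tau A_0\Big(\frac\eta{16}-d\,y_{h_1}\Big).$$

The last expression is nonpositive on $\mathcal K\setminus B_{d/4}$. At all other points with $|x|\ge3\rho$, the distance to $\bigcup_jS_j$ is at least $|x|/2$, so $\psi\ge\max(\eta,|x|/2)$. As $|y_{h_1}(x)|\le C|x|$, the expression is nonpositive there too, provided $\tau$ is small.

The violation is thus confined to $B_{3\rho}$, where it is at most $C\tau\eta$. Hence $\gamma D_2(u)^2\le C\tau^2\eta$. Fixing $\tau$ small, we obtain $f(\bar u)-f_\gamma(u_\gamma)\ge c\eta$. By (5.9), also $D_\infty(u_\gamma)\ge c\eta$.

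*Step 5: control and state.* Let $v=\bar y-y_\gamma$. Minimality in (6.2) gives $f(\bar u)-f(u_\gamma)\le m\,v(0)$. Therefore $v(0)\ge c\eta$ and, by (5.8), $\gamma D_2(u_\gamma)^2\le2m\,v(0)$. On $S_n$ the violation equals $v_+$, so for large $n$

$$\min_{S_n}v\le Cd^{-N/2}D_2(u_\gamma)\le C\big(\eta\,v(0)\big)^{1/2}(\rho/d)^{N/2}\le\tfrac12v(0).$$

Thus $|\nabla v|\ge c\eta/d=c\sqrt\eta$ somewhere in $B_{2d}$. Since $v$ is harmonic in $B_1$, interior estimates give

$$c\sqrt\eta\le\|v\|_Y\le C\|u_\gamma-\bar u\|.$$

□

For $\alpha<1$, all estimates of Theorem 5.2(ii) are therefore of optimal order under its assumptions. For $\alpha=1$, the powers of $\gamma$ are optimal, and so is the logarithmic factor in (5.7). Our examples do not decide whether the logarithm is needed in (5.6), or in (5.7) under the strict inequality $\kappa_g<\kappa_s$.
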